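\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\newtheorem{definition}{\sffamily\bfseries Definition}
\newtheorem{proposition}{\sffamily\bfseries Proposition}
\newtheorem{lemma}{\sffamily\bfseries Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\be}{\bm{e}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{^{\mathsf{T}}}

\begin{document}

\begin{flushleft}
{\Large\bfseries Consistency and independence of payoff relations enforced by several players in repeated games}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Zero-determinant (ZD) strategies allow one player of a repeated game to impose linear relations on average payoffs. For undiscounted memory-one ZD strategies, Ueda and Tanaka proved that the relations of different players have a common solution, and that they are independent if the strategy vectors have no zero elements. We strengthen both results for games with finitely many players and actions. First, for arbitrary strategies, private signals and player-dependent discount factors, a single profile of independent mixed actions of the one-shot game satisfies all enforced linear relations and inequalities. Second, suppose that undiscounted memory-one ZD strategies enforce at most $d$ independent relations each, and that the dependencies among them form a space of dimension $k=\ell d+r$, with $0\le r<d$. Then the Markov chain of the game has at least $(r+1)(d+1)^\ell$ recurrent classes. This bound is attained for all $d$ and $k$. Third, conversely, every consistent system of payoff relations is enforced by such strategies in some game, and the least possible number of recurrent classes equals a geometric invariant of the system. This number is one exactly when the system is independent. Finally, under discounting, a relation enforced by an arbitrary strategy can take part in a dependency only if a fixed mixed action already enforces it. In a discounted weakly symmetric game, a player therefore enforces at most one independent payoff relation, unless a fixed mixed action enforces all of her payoff relations.

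\section*{Introduction}
In a repeated game, a player can react to what the others have done, and this gives her some control over their payoffs. Press and Dyson~\cite{PD} found that in the prisoner's dilemma this control can be exact: a zero-determinant (ZD) strategy imposes a linear relation on the average payoffs, whatever the opponent does. Such strategies are now known for many players and actions~\cite{HWTN,HDND}, with discounting~\cite{HTS,MH}, with observation errors~\cite{HRZ,MI}, and with longer memory~\cite{U21}. Ueda~\cite{U22} determined when a memory-one ZD strategy exists under perfect monitoring without discounting. Dimou and McAvoy~\cite{DM} determined which single relations a strategy of arbitrary memory can enforce in discounted games with perfect monitoring. Recent work treats plays whose time averages do not converge~\cite{U26a} and stochastic games~\cite{U26b}.

Less is known when several players enforce relations at once. He et al.~\cite{HDND} studied this question for equalizer strategies. To our knowledge, the strongest general results are still those of Ueda and Tanaka~\cite{UT}, which concern undiscounted memory-one strategies under public monitoring. Their first main result is consistency: the enforced equations have a solution. The solution is supplied by a stationary distribution, in which the actions are in general correlated. Their second main result is independence of the equations, under the assumption that no strategy vector has a zero element.

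We make four contributions. First, we show that the equations, together with all enforced inequalities, have a solution in \emph{independent} mixed actions. This holds for arbitrary strategies and signals, and the relations of different players may refer to different discount factors. We also show that dependencies enlarge the solution set, unless they consist of relations that fixed mixed actions can enforce (Proposition~\ref{p:cons}). Second, we remove the assumption on zero elements, and prove a sharp inequality between the number of dependencies among ZD strategies and the number of recurrent classes (Proposition~\ref{p:ind}). Third, we prove a converse, in which the game is constructed from the given system of relations (Proposition~\ref{p:conv}). Fourth, we prove independence results for arbitrary strategies under discounting or errors, and apply them to symmetric games (Propositions~\ref{p:disc} and~\ref{p:sym}).

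We remark on the origin of the methods. Lemma~\ref{l:minimax} is a form of the necessity part of Blackwell's approachability criterion~\cite{Bl}; related necessary conditions appear in Refs.~\cite{U22,DM}. The fixed-point argument is in the tradition of Nash~\cite{Na}. The proof of Proposition~\ref{p:ind} develops the idea of Ref.~\cite{UT} of examining the actions with extreme coefficients.

\section*{Setup}
There are $N\ge2$ players, and player $n$ has a finite set $\Sigma_n$ of $M_n\ge1$ actions. A state is an element $\bs$ of $\Sigma\equiv\prod_n\Sigma_n$, and $\Sigma_{-n}\equiv\prod_{m\ne n}\Sigma_m$. Functions on $\Sigma$ are regarded as vectors in $\R^M$, where $M\equiv|\Sigma|$. The payoff vector of player $n$ is $s_n$, and $\cS\equiv(\mathbf{1}_M,s_1,\ldots,s_N)$. The vector $v=\cS\ba$ represents the relation $\be\tr\ba=0$ on the average payoffs $\be=(1,e_1,\ldots,e_N)\tr$. We call any $v\in\R^M$ a \emph{relation}, and we call it a \emph{payoff relation} if $v\in\spn\cS$.

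Let $\Delta_n$ be the set of mixed actions of player $n$. For $x_n\in\Delta_n$ and $b\in\Sigma_{-n}$ we write $v(x_n,b)\equiv\sum_a x_n(a)v(a,b)$, and we extend this linearly to distributions of $b$. The notation $v(x_n,\cdot)\ge0$ means that the inequality holds for every $b$. For a profile $\bx\in\prod_n\Delta_n$, we denote by $\bm\rho(\bx)$ the product distribution on $\Sigma$, and set $v(\bx)\equiv\bm\rho(\bx)\tr v$.

After a round with state $\bs$, signals $(\tau_1,\ldots,\tau_N)$ are drawn from a distribution $W(\cdot|\bs)$ on a countable set. Player $n$ observes $\tau_n$ and her own action. Public and perfect monitoring are special cases. A \emph{strategy} assigns a mixed action to every history of the player's observations. We denote by $Y_n\subset\Delta_n$ the closed convex hull of the mixed actions assigned by the strategy of player $n$.

\section*{Results}
\subsection*{Enforced relations and zero-determinant strategies}
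Fix a strategy of player $n$ and a discount factor $\delta_n\in(0,1]$. Suppose that the other players follow a prescribed sequence $\bm b=(b_1,b_2,\ldots)$ in $\Sigma_{-n}$. The distribution $\xi_n^t(\bm b)$ of her action in round $t$ belongs to $Y_n$ and depends only on $b_1,\ldots,b_{t-1}$. Put
\begin{equation}
\langle v\rangle_{n,\bm b}\equiv
\begin{cases}
(1-\delta_n)\sum_{t=1}^\infty\delta_n^{t-1}\,v(\xi_n^t(\bm b),b_t),&\delta_n<1,\\[3pt]
\liminf_{t_0\to\infty}\frac1{t_0}\sum_{t=1}^{t_0}v(\xi_n^t(\bm b),b_t),&\delta_n=1.
\end{cases}
\end{equation}

\begin{definition}
The set of \emph{enforced inequalities} is $C_n\equiv\{v:\langle v\rangle_{n,\bm b}\ge0\text{ for all }\bm b\}$. The set of \emph{enforced relations} is $L_n\equiv C_n\cap(-C_n)$.
\end{definition}

Since $\langle v\rangle_{n,\bm b}$ is continuous, superadditive and positively homogeneous in $v$, the set $C_n$ is a closed convex cone and $L_n$ is a subspace. Whatever is enforced against all strategies of the others is enforced against prescribed sequences, so our results cover that stronger notion of enforcement as well.

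\begin{definition}
A relation $v$ is \emph{static} for player $n$ if $v(x_n,\cdot)=0$ for some $x_n\in\Delta_n$. It is \emph{unconditional} for her strategy if $v(\xi_n^t(\bm b),\cdot)=0$ for all $t$ and $\bm b$. The subspace of unconditional relations is denoted by $U_n$.
\end{definition}

Clearly $U_n\subset L_n$. All relations in $U_n$ are static, and the player could enforce all of them by repeating her mixed action of the first round.

A memory-one strategy depends only on the player's last action and last signal. Let $T_n(a|\bs')$ be the resulting probability of action $a$ after state $\bs'$. The \emph{strategy vectors} are the columns of the $M\times M_n$ matrix $\cT_n$ defined by
\begin{equation}\label{e:T}
(\cT_nc)(\bs')=\sum_aT_n(a|\bs')c(a)-c(\sigma_n').
\end{equation}
In Ref.~\cite{UT}, the strategy is called a ZD strategy if $\spn\cT_n\cap\spn\cS\ne\{0\}$, and the dimension of this space is called its dimension.

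We also allow internal memory, in the spirit of Refs.~\cite{DM,U26b}. Let $Q_n$ be a compact metric space of internal states, for example a finite set. In internal state $q$ the player draws her action from $x_n^q\in\Delta_n$. She then draws her next internal state from a Borel kernel depending on $q$, her action and her signal. Let $\Lambda_n(\cdot|q,b)$ be the distribution of the next internal state when the others play $b$.

\begin{definition}\label{d:zd}
Such a strategy is a \emph{ZD strategy for} a subspace $V_n\subset\R^M$ if there is a linear map $v\mapsto c_v$ from $V_n$ to the continuous functions on $Q_n$ such that
\begin{equation}\label{e:pot}
v(x_n^q,b)=\int c_v(q')\,\Lambda_n(dq'|q,b)-c_v(q)\qquad(q\in Q_n,\ b\in\Sigma_{-n}),
\end{equation}
and $c_v$ is non-constant for $v\ne0$.
\end{definition}

Summing Eq.~\eqref{e:pot} over rounds gives a bounded telescoping sum, as in Akin's lemma~\cite{Ak,U26a}. Hence $V_n\subset L_n$ for $\delta_n=1$.

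A memory-one strategy is a ZD strategy for every subspace $V_n\subset\spn\cT_n$. Indeed, take $Q_n=\Sigma_n$, let the internal state be the current action, and choose $c_v$ linearly in $v$ with $\cT_nc_v=v$. A constant $c_v$ gives $v=0$. In this case we speak of a \emph{memory-one ZD strategy for} $V_n$.

\subsection*{Consistency}
Let each player use some strategy, and let $V_n$ be any subspace of $L_n$. The setting of Ref.~\cite{UT} is recovered by taking $V_n=\spn\cT_n\cap\spn\cS$ for the ZD players and $V_n=\{0\}$ for the others. When the discount factors differ, the players constrain different averages of the same play, so the play itself does not supply a solution. Even when they coincide, it supplies only a correlated one. We ask for solutions in the set
\begin{equation}
Z\equiv\Bigl\{\bx\in\prod_n\Delta_n:\ v(\bx)=0\text{ for all }v\in V_1+\cdots+V_N\Bigr\}.
\end{equation}
By $\dim Z$ we mean the Hausdorff dimension of this semialgebraic set.

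\begin{definition}
A \emph{dependency} is a tuple $\lambda=(\lambda_1,\ldots,\lambda_N)\in\prod_nV_n$ with $\sum_n\lambda_n=0$. The space of dependencies is denoted by $D$, and
\begin{equation}\label{e:k}
k\equiv\dim D=\sum_n\dim V_n-\dim\sum_nV_n .
\end{equation}
A dependency is \emph{static} if $\lambda_n$ is static for player $n$ for every $n$.
\end{definition}

Independence in the sense of Ref.~\cite{UT} means $k=0$. Our first main result is the following.

\begin{proposition}\label{p:cons}
Let the strategies, the signals and the discount factors $\delta_n\in(0,1]$ be arbitrary.
\begin{enumerate}
\item[(i)] There is $\bx\in\prod_nY_n$ such that $v(\bx)\ge0$ for all $n$ and all $v\in C_n$. In particular, $Z$ is not empty, and $\mathbf 1_M\notin\sum_nL_n$.
\item[(ii)] If a subspace $D_0\subset D$ contains no non-zero static dependency, then $\dim Z\ge\dim D_0$. In particular, $\dim Z\ge k$ if no $V_n$ contains a non-zero relation that is static for player $n$.
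\end{enumerate}
\end{proposition}

\begin{proof}
The strategies enter only through the next lemma, which is proved in Methods.

\begin{lemma}\label{l:minimax}
For every $v\in C_n$ there is $x_n\in Y_n$ with $v(x_n,\cdot)\ge0$.
\end{lemma}

Let $Y\equiv\prod_nY_n$, and let $h:Y\to D$ be any continuous map. We show that there is $\bx\in Y$ which has the property in (i) and for which $\lambda=h(\bx)$ satisfies
\begin{equation}\label{e:extra}
\lambda_n(x_n,\cdot)\ge0\qquad\text{for all }n.
\end{equation}

Let $p_n^{\bx}$ be the Euclidean projection of $-\bm\rho(\bx)$ onto the closed convex cone $C_n$. It is continuous in $\bx$ and satisfies
\begin{equation}\label{e:proj}
\bm\rho(\bx)\tr p_n^{\bx}=-\|p_n^{\bx}\|^2,\qquad
(\bm\rho(\bx)+p_n^{\bx})\tr v\ge0\quad(v\in C_n).
\end{equation}
The vector $w_n^{\bx}\equiv p_n^{\bx}+h_n(\bx)$ belongs to $C_n$. By Lemma~\ref{l:minimax}, the compact convex set
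\[
\Gamma(\bx)\equiv\{\bx'\in Y:\ w_n^{\bx}(x_n',\cdot)\ge0\text{ for all }n\}
\]
is not empty. The graph of $\Gamma$ is closed, so Kakutani's theorem~\cite{Ka} gives $\bx\in\Gamma(\bx)$. Averaging $w_n^{\bx}(x_n,\cdot)\ge0$ over the mixed actions of the other players gives $\bm\rho(\bx)\tr w_n^{\bx}\ge0$. Since $\sum_nh_n(\bx)=0$, we obtain
\[
0\le\sum_n\bm\rho(\bx)\tr w_n^{\bx}=-\sum_n\|p_n^{\bx}\|^2 .
\]
Thus every $p_n^{\bx}$ vanishes. Eq.~\eqref{e:proj} now gives $v(\bx)\ge0$ on $C_n$, and $w_n^{\bx}=h_n(\bx)$ gives Eq.~\eqref{e:extra}. Taking $h=0$ proves (i); its last assertion follows from $\mathbf 1_M(\bx)=1$.

For (ii) we may assume $D_0\neq\{0\}$. Fix an inner product on $D_0$, and define a linear map $g:\prod_n\R^{M_n}\to D_0$ by
\[
g(\bx)\cdot\lambda=\sum_n\sum_{b\in\Sigma_{-n}}\lambda_n(x_n,b)\qquad(\lambda\in D_0).
\]
The pairs $(\bx,\lambda)\in Y\times D_0$ with $\|\lambda\|=1$ that satisfy Eq.~\eqref{e:extra} form a compact set. On this set all terms of the last sum are non-negative, and they do not all vanish, because $\lambda$ is not static. Hence $g(\bx)\cdot\lambda\ge\varepsilon$ on this set for some $\varepsilon>0$.

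Let $u\in D_0$ with $\|u\|\le\varepsilon$, and apply the first part of the proof to $h(\bx)=u-g(\bx)$. We obtain a point $\bx\in Z$. If $h(\bx)\ne0$, then $\lambda=h(\bx)/\|h(\bx)\|$ satisfies Eq.~\eqref{e:extra}, and
\[
\varepsilon\le g(\bx)\cdot\lambda=u\cdot\lambda-\|h(\bx)\|<\varepsilon,
\]
which is impossible. Therefore $g(\bx)=u$. The linear image $g(Z)$ thus contains a ball of $D_0$, which proves (ii).
\end{proof}

Part (i) contains the consistency theorem of Ref.~\cite{UT}, with the solution $\be=\cS\tr\bm\rho(\bx)$, and it says more even in that setting. If the ZD relations determine all payoffs, then the payoffs of the correlated Markov chain are exactly those of some independent mixed actions. For instance, consider the battle of the sexes, with $s_1=(2,0,0,1)\tr$ and $s_2=(1,0,0,2)\tr$. Alternation yields the payoffs $(3/2,3/2)$. However, $s_1(\bx)+s_2(\bx)=3$ only for the two pure coordinated profiles. Hence no system of enforced relations and inequalities has $(3/2,3/2)$ as its only solution.

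The product distributions cannot be replaced in (i) by a smaller class. If every player repeats a fixed $x_n$, then the relations in $L_n$ say that $\sigma_n$ has distribution $x_n$ and is independent of the other actions. The only distribution satisfying all of them is $\bm\rho(\bx)$.

The hypothesis of (ii) cannot be dropped for general strategies. Let two players choose $\sigma_n=\pm1$ uniformly in every round, and take $V_n=\spn\{\sigma_n,\sigma_1\sigma_2\}$. Then $k=1$, while $Z$ is a single point. For memory-one ZD strategies the hypothesis is unnecessary, as we show next.

\subsection*{Independence}
Two tit-for-tat players in the prisoner's dilemma enforce the same relation~\cite{UT}. They also have two absorbing states, mutual cooperation and mutual defection. We show that the first fact forces the second, and we determine how many absorbing sets a general system of relations requires.

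Let $N'\equiv\{n:V_n\ne\{0\}\}$, and suppose that every $n\in N'$ uses a ZD strategy for $V_n$. A \emph{trap} is a non-empty product $\prod_{n\in N'}R_n$ of closed sets $R_n\subset Q_n$ which the internal states almost surely never leave once they are in it, whatever the players outside $N'$ do.

Denote dual spaces by an asterisk. Restriction of linear functionals to $D$ is the surjective linear map
\begin{equation}\label{e:pi}
\pi:\prod_nV_n^*\to D^*,\qquad \pi(z)=\sum_n\pi_n(z_n),\qquad \pi_n(z_n)(\lambda)\equiv z_n(\lambda_n).
\end{equation}

\begin{definition}
The number $\nu$ is the least number of vertices of $\pi(K_1\times\cdots\times K_N)$, where each $K_n$ ranges over the full-dimensional polytopes in $V_n^*$.
\end{definition}

The number $\nu$ depends only on the family of subspaces $(V_n)$ up to linear isomorphism. The polytope in the definition has dimension $k$, so $\nu=1$ if and only if $k=0$. Our second main result is proved in Methods.

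\begin{proposition}\label{p:ind}
Suppose that every $n\in N'$ uses a ZD strategy for $V_n$ in the sense of Definition~\ref{d:zd}. Let $d\ge1$ be an integer with $\dim V_n\le d$ for all $n$, and write $k=\ell d+r$ with integers $\ell\ge0$ and $0\le r<d$.
\begin{enumerate}
\item[(i)] There are at least $\nu$ pairwise disjoint traps, and
\begin{equation}\label{e:bound}
\nu\ge(r+1)(d+1)^\ell\ge(d+1)^{k/d}.
\end{equation}
\item[(ii)] If all players use memory-one strategies and $V_n\subset\spn\cT_n$ for all $n$, then the Markov chain on $\Sigma$ has at least $\nu$ recurrent classes, and $\dim Z\ge k$.
\end{enumerate}
\end{proposition}

In particular, memory-one ZD strategies are independent whenever the stationary distribution is unique. The independence theorem of Ref.~\cite{UT} also follows. If the strategy vectors of player $n$ have no zero element, then she can move from any action to any other, so $R_n=\Sigma_n$ in every trap. If this holds for all $n\in N'$, there is only one trap, and $k=0$.

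The bounds are attained for all $d$ and $k$. Take $\ell$ pairs of players with $d+1$ actions each, and one pair with $r+1$ actions each. Under perfect monitoring, let each player copy her partner's last action with probability $1/2$, and repeat her own otherwise. For partners $n$ and $m$, both $\spn\cT_n$ and $\spn\cT_m$ consist of the functions $c(\sigma_m)-c(\sigma_n)$. The sum of these spaces over the pairs is direct and has dimension $\ell d+r$. Add players with a single action whose payoff vectors span this sum. Then $V_n=\spn\cT_n$ consists of payoff relations, and $k=\ell d+r$. The recurrent classes are the $(r+1)(d+1)^\ell$ states in which all partners agree. The set $Z$ consists of the profiles in which partners use the same mixed action, so $\dim Z=k$. No non-zero relation in $V_n$ is static, so Proposition~\ref{p:cons}(ii) is sharp as well.

In fact $\nu$ is the exact minimum for \emph{every} system of payoff relations. The proof is in Methods.

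\begin{proposition}\label{p:conv}
Let $A_1,\ldots,A_N$ be subspaces of $\R^{N+1}$ such that the equations $\be\tr\ba=0$, $\ba\in\sum_nA_n$, have a solution in $\{1\}\times\R^N$. Then there are a finite $N$-player game with perfect monitoring and $\rank\cS=N+1$, and memory-one strategies, such that
\[
V_n\equiv\spn\cT_n\cap\spn\cS=\cS A_n\qquad\text{for all }n,
\]
and the Markov chain has exactly $\nu$ recurrent classes.
\end{proposition}

Consider systems $(A_n)$ and games with $\rank\cS=N+1$. By Propositions~\ref{p:cons}--\ref{p:conv}, a system is realized by memory-one ZD strategies in some such game if and only if it is consistent. It is realized with a unique stationary distribution if and only if it is consistent and independent.

When each player in $N'$ enforces a single relation $v_n$, the number $\nu$ is explicit. Identify $D$ with $\{a\in\R^{N'}:\sum_na_nv_n=0\}$. Each $K_n$ is an interval, and the vertex of $\pi(\prod_n K_n)$ that maximizes a generic $a\in D$ determines, and is determined by, the signs of the $a_n$. Hence $\nu$ is the number of sign patterns of generic dependencies. For example, if $m\ge2$ ZD players enforce the same relation, there are at least $2^m-2$ disjoint traps, and this number is attained.

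We now return to arbitrary strategies. With discounting or with errors, only degenerate dependencies survive.

\begin{proposition}\label{p:disc}
Let the strategies, the signals and the discount factors be arbitrary. Suppose that $v_m\in L_m$ for all $m$ and $\sum_mv_m=0$. Fix a player $n$.
\begin{enumerate}
\item[(i)] If $\delta_n<1$, then $v_n\in U_n$.
\item[(ii)] Suppose that $\delta_n<1$, that player $n$ uses a memory-one strategy with initial mixed action $x^0$, and that $v_n$ has the discounted ZD form of Ref.~\cite{MH},
\begin{equation}\label{e:MH}
v_n(\bs')=\delta_n\sum_aT_n(a|\bs')c(a)-c(\sigma'_n)+(1-\delta_n)\sum_ax^0(a)c(a).
\end{equation}
Then $v_n=0$.
\item[(iii)] Suppose that, for some $\varepsilon>0$, every player $m\ne n$ with $v_m\ne0$ always gives each action probability at least $\varepsilon$. Then $v_n$ is static for player $n$.
\end{enumerate}
\end{proposition}

See Methods for the proof. By (ii), discounted memory-one ZD strategies are always independent. Tit-for-tat shows that (i) fails for $\delta_n=1$. The closest earlier result is due to Dimou and McAvoy~\cite{DM}, who showed that symmetric relations in two-player games, such as $e_1=e_2$, are enforceable with discounting only if they are enforceable in the one-shot game. Part (i) needs no symmetry and applies to any dependency among any number of players.

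\subsection*{Multiple linear relations by one player in symmetric games}
A game is symmetric with respect to a permutation $\kappa$ of the players if $\Sigma_{\kappa(m)}=\Sigma_m$ and $s_{\kappa(m)}(\bs)=s_m(\bs_\kappa)$ for all $m$ and $\bs$, where $\bs_\kappa\equiv(\sigma_{\kappa(1)},\ldots,\sigma_{\kappa(N)})$. It is \emph{weakly symmetric} if any player is sent to any other by such a permutation.

Given a strategy of player $1$, choose for each $n$ a symmetry $\kappa$ with $\kappa(1)=n$. Let player $n$ use the same strategy, with a signal distributed as that of player $1$ in state $\bs_\kappa$, independently across players. We call these strategies \emph{copies}.

Ueda and Tanaka~\cite{UT} showed that, in a weakly symmetric game, a ZD strategy whose strategy vectors have no zero element cannot have dimension $N$. In fact it cannot have any dimension greater than one.

\begin{proposition}\label{p:sym}
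Consider a weakly symmetric $N$-player game.
\begin{enumerate}
\item[(i)] If all players use copies of an undiscounted memory-one ZD strategy of dimension $d\ge1$, then the Markov chain has at least $(d+1)^{N(d-1)/d}$ recurrent classes. In particular, $d=1$ if the strategy vectors have no zero element.
\item[(ii)] If an arbitrary strategy enforces two linearly independent payoff relations with a discount factor less than one, then all payoff relations that it enforces with this discount factor are unconditional.
\end{enumerate}
\end{proposition}

The proof is in Methods.

\section*{Discussion}
We have shown that consistency needs neither short memory, nor public signals, nor a common discount factor, and that a solution can always be found in independent mixed actions. For ZD strategies, each dependency corresponds to a quantity that is conserved in expectation and is a sum of one term per player. The extreme values of these quantities trap the play. This is why at most $d\log_{d+1}K$ independent dependencies can coexist with $K$ recurrent classes.

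Some limitations should be noted. Proposition~\ref{p:conv} constructs a game for a given system, and the game has many actions. It does not decide which systems can be enforced in a given game. The count of traps uses Eq.~\eqref{e:pot}, and we do not claim it for undiscounted strategies outside Definition~\ref{d:zd}. Finally, we do not have a closed formula for $\nu$ when players enforce several relations each.

\section*{Methods}
\subsection*{Proof of Lemma~\ref{l:minimax}}
Let $y$ be any distribution on $\Sigma_{-n}$, and draw $b_1,b_2,\ldots$ independently from $y$. Since $b_t$ is independent of $\xi_n^t(\bm b)\in Y_n$, we have
\[
\mathbb E\,v(\xi_n^t(\bm b),b_t)=\mathbb E\,v(\xi_n^t(\bm b),y)\le\max_{x_n\in Y_n}v(x_n,y).
\]
All terms are bounded. By dominated convergence if $\delta_n<1$, and by Fatou's lemma if $\delta_n=1$,
\[
0\le\mathbb E\,\langle v\rangle_{n,\bm b}\le\max_{x_n\in Y_n}v(x_n,y).
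\]
This holds for every $y$. The minimax theorem for a bilinear function on compact convex sets gives $\max_{x_n\in Y_n}\min_yv(x_n,y)\ge0$. \qed

\subsection*{Proof of Proposition~\ref{p:ind}}
We begin with an elementary fact about Minkowski sums.

\begin{lemma}\label{l:mink}
Let $P=P_1+\cdots+P_N$ be a sum of polytopes of dimension at most $d$, and let $\dim P=\ell d+r$ with $0\le r<d$. Then $P$ has at least $(r+1)(d+1)^\ell$ vertices.
\end{lemma}

\begin{proof}
We show by induction on $N$ that $P$ has at least $\prod_n(j_n+1)$ vertices, for some integers $0\le j_n\le d$ with $\sum_nj_n=\dim P$. This is clear for $N=1$.

Let $j_1=\dim P_1$, and take the quotient by the linear space parallel to $P_1$. The image $\bar P$ of $P$ has dimension $\dim P-j_1$, and it is a translate of the sum of the images of $P_2,\ldots,P_N$. The points of $P$ over a vertex of $\bar P$ form a face of $P$. If this face contains $p_1+p'$, with $p_1\in P_1$ and $p'\in P_2+\cdots+P_N$, then it contains $P_1+p'$. It therefore has dimension at least $j_1$, and at least $j_1+1$ vertices. Faces over different vertices are disjoint, which completes the induction.

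If $0<j\le j'<d$, then $j(j'+2)<(j+1)(j'+1)$. So the product $\prod_n(j_n+1)$ is smallest when at most one $j_n$ lies strictly between $0$ and $d$. Its value is then $(r+1)(d+1)^\ell$.
\end{proof}

The polytope $\pi(\prod_nK_n)=\sum_n\pi_n(K_n)$ has dimension $k$, and its summands have dimension at most $d$. Lemma~\ref{l:mink} gives the first inequality in Eq.~\eqref{e:bound}. The second follows from Bernoulli's inequality $(1+d)^{r/d}\le1+r$.

\emph{A conserved quantity.} For $n\in N'$ define a continuous map $z_n:Q_n\to V_n^*$ by $z_n(q)(v)=c_v(q)$, and let $K_n$ be the convex hull of $z_n(Q_n)$. It is compact. It is full-dimensional, because no $c_v$ with $v\neq0$ is constant. For $n\notin N'$ put $K_n=\{0\}$. Define
\[
f(\bm q)\equiv\sum_{n\in N'}\pi_n(z_n(q_n)),\qquad P\equiv\sum_n\pi_n(K_n).
\]
The set $P$ has dimension $k$ and is the convex hull of the values of $f$.

Condition on the past, on the current internal states $\bm q$, and on the current actions of the players outside $N'$. The players in $N'$ then draw their actions independently from the $x_n^{q_n}$. Let $\bs$ be the resulting state and $\bm q'$ the next internal states. Averaging Eq.~\eqref{e:pot} over the actions of the players other than $n$, we obtain, for $\lambda\in D$,
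\begin{equation}\label{e:mart}
\mathbb E[f(\bm q')(\lambda)]-f(\bm q)(\lambda)
=\sum_{n\in N'}\bigl(\mathbb E[c_{\lambda_n}(q_n')]-c_{\lambda_n}(q_n)\bigr)
=\mathbb E\Bigl[\sum_n\lambda_n(\bs)\Bigr]=0 .
\end{equation}

\emph{Traps.} Let $p$ be an extreme point of $P$. Then $p$ is a value of $f$. Its decomposition $p=\sum_np_n$ with $p_n\in\pi_n(K_n)$ is unique. Indeed, if also $p=\sum_np'_n$, then both points $p\pm(p_n'-p_n)$ belong to $P$, which forces $p_n'=p_n$. Consequently
\[
f^{-1}(p)=\prod_{n\in N'}\{q\in Q_n:\pi_n(z_n(q))=p_n\}
\]
is a non-empty product of closed sets. A random vector in $P$ whose mean is the extreme point $p$ equals $p$ almost surely. By Eq.~\eqref{e:mart}, $f^{-1}(p)$ is therefore a trap. Different extreme points give disjoint traps.

If $P$ has infinitely many extreme points, (i) is proved. Otherwise choose full-dimensional polytopes $K_n'\subset K_n$ whose product contains a preimage under $\pi$ of each extreme point. Then $\pi(\prod_nK_n')=P$, so $P$ has at least $\nu$ extreme points. This proves (i).

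\emph{Memory-one strategies.} Now $Q_n=\Sigma_n$. The product of a trap with the action sets of the players outside $N'$ is a closed set of the Markov chain, so it contains a recurrent class. Hence there are at least $\nu$ recurrent classes.

Extend $f$ to the linear map $f(\bx)=\sum_{n\in N'}\sum_ax_n(a)\pi_n(z_n(a))$, which sends $\prod_n\Delta_n$ onto $P$. Let $\Phi(\bx)_n$ be the distribution of the next action of player $n$ when the current state has distribution $\bm\rho(\bx)$. Then $\Phi$ is a continuous map of $\prod_n\Delta_n$ into itself, and Eq.~\eqref{e:mart} gives $f\circ\Phi=f$. For each $p\in P$, the non-empty compact convex set $\{\bx:f(\bx)=p\}$ is thus mapped into itself. By Brouwer's theorem it contains a fixed point of $\Phi$. A fixed point satisfies $\bm\rho(\bx)\tr\cT_n=0$ for all $n$, so it lies in $Z$. Therefore $f(Z)=P$, and $\dim Z\ge k$. \qed

\subsection*{Proof of Proposition~\ref{p:conv}}
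Define $D$, $\pi$ and $\nu$ for the family $(A_n)$. Once $\cS$ is shown to be injective, this $\nu$ equals that of $(\cS A_n)$. Let $\be^0\in\{1\}\times\R^N$ be a solution of the equations.

Let $\Theta:\R^{N+1}\to\prod_nA_n^*$ send $\be$ to the restrictions of $\ba\mapsto\be\tr\ba$. It is the transpose of the summation map $\prod_nA_n\to\R^{N+1}$, whose kernel is $D$. Hence its image is $\ker\pi$. Since $\Theta\be^0=0$, adding a multiple of $\be^0$ does not change $\Theta\be$, and so
\begin{equation}\label{e:onto}
\Theta(\{1\}\times\R^N)=\ker\pi .
\end{equation}

\emph{Actions.} Choose polytopes $K_n\subset A_n^*$ that attain $\nu$, translated so that $0$ is an interior point of each. Put $K=\prod_nK_n$ and $P=\pi(K)$. Player $n$ has one action $a$ for each vertex of $K_n$, and $z_n(a)$ denotes that vertex. She also has extra actions $(j,i)$, for $0\le i,j\le N$, with $z_n(j,i)=0$. Write $z(\bs)=(z_n(\sigma_n))_n\in K$.

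For each $w_n\in K_n$, fix a distribution $\beta_n(w_n)$ on the vertex actions which has mean $w_n$, and whose support is the vertex set of the smallest face of $K_n$ containing $w_n$.

\emph{Payoffs and strategies.} For a state $\bs$, let $G(\bs)$ be the face of $P$ that contains $\pi(z(\bs))$ in its relative interior. Then $F(\bs)\equiv K\cap\pi^{-1}(G(\bs))$ is a face of $K$ with image $G(\bs)$. A linear map sends the relative interior of a convex set onto the relative interior of its image~\cite[Theorem 6.6]{Ro}. So there is $w(\bs)$ in the relative interior of $F(\bs)$ with $\pi(w(\bs))=\pi(z(\bs))$. By Eq.~\eqref{e:onto}, there is $\be(\bs)\in\{1\}\times\R^N$ with
\begin{equation}\label{e:drift}
\Theta\be(\bs)=w(\bs)-z(\bs).
\end{equation}
Let $\be(\bs)\tr$ be the row of $\cS$ indexed by $\bs$, and set $T_n(\cdot|\bs)=\beta_n(w_n(\bs))$.

We specify these choices at certain states. If all players use extra actions, then $z(\bs)=0$ and $F(\bs)=K$. Any point of $\{1\}\times\R^N$ sufficiently close to $\be^0$ may then serve as $\be(\bs)$, with $w(\bs)=\Theta\be(\bs)$. Let $\bs^{j,i}$ be the state in which player $j$ plays $(j,0)$ and all others play $(j,i)$; for $j=0$, everybody plays $(0,i)$. These states are distinct because $N\ge2$. Put $A_0=\{0\}$. For each $j$, choose $\be(\bs^{j,0}),\ldots,\be(\bs^{j,N})$ so that they span the orthogonal complement $A_j^\perp$. This is possible, since $A_j^\perp$ is spanned by $\be^0$ and at most $N$ arbitrarily short vectors with first coordinate zero. The case $j=0$ gives $\rank\cS=N+1$.

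\emph{Enforced relations.} For $\ba\in A_n$ put $c(a)=z_n(a)(\ba)$. By Eqs.~\eqref{e:T} and~\eqref{e:drift},
\[
(\cT_nc)(\bs)=w_n(\bs)(\ba)-z_n(\sigma_n)(\ba)=\be(\bs)\tr\ba .
\]
Hence $\cS A_n\subset\spn\cT_n$.

Conversely, suppose that $\cT_nc=\cS\ba$ for some $c$ and $\ba$. At all the states $\bs^{n,i}$, player $n$ uses the same action and $w_n=0$. So $\cT_nc$ takes a common value $\gamma$ at these states. The vector $\ba-\gamma(1,0,\ldots,0)\tr$ is then orthogonal to $A_n^\perp$, and belongs to $A_n$. It follows that $\gamma\mathbf1_M\in\spn\cT_n$, and Proposition~\ref{p:cons}(i) gives $\gamma=0$. Thus $\ba\in A_n$.

\emph{Recurrent classes.} Identify the vertices of $K$ with the states made of vertex actions. The face $F(\bs)$ is a product of faces of the $K_n$, and $w_n(\bs)$ lies in the relative interior of the $n$th factor. Therefore the states reachable from $\bs$ in one step are exactly the vertices of $F(\bs)$.

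For a vertex $p$ of $P$, let $F_p=K\cap\pi^{-1}(p)$. If $\bs$ is a vertex of $F_p$, then $F(\bs)=F_p$. So the vertices of $F_p$ form a recurrent class. For any state $\bs$, the face $F(\bs)$ contains $F_p$ for each vertex $p$ of $G(\bs)$, so one of these classes can be reached from $\bs$. Hence there are no other recurrent classes, and their number is $\nu$. \qed

\subsection*{Proof of Proposition~\ref{p:disc}}
By Lemma~\ref{l:minimax}, for every $m$ there are $x_m^\pm\in Y_m$ with $\pm v_m(x_m^\pm,\cdot)\ge0$. Let $y^\pm$ be the product of the $x_m^\pm$ over $m\ne n$. Since $v_n=-\sum_{m\ne n}v_m$, we have
\begin{equation}\label{e:ypm}
v_n(a,y^+)\le0\le v_n(a,y^-)\qquad(a\in\Sigma_n).
\end{equation}

(i) For every sequence $\bm b$ we have $\sum_{t\ge1}\delta_n^{t-1}v_n(\xi_n^t(\bm b),b_t)=0$. Fix $b_1,\ldots,b_{t_0}$, and draw the later terms independently from $y^+$. By Eq.~\eqref{e:ypm}, each summand with $t>t_0$ has non-positive expectation. So the sum of the first $t_0$ summands is non-negative. Drawing from $y^-$ shows that it is non-positive. All partial sums therefore vanish, and $v_n(\xi_n^t(\bm b),b_t)=0$ for all $t$ and $\bm b$. Since $\xi_n^t(\bm b)$ does not depend on $b_t$, this means $v_n\in U_n$.

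(ii) Let $\bar c=\sum_ax^0(a)c(a)$. If $a$ maximizes $c$, Eq.~\eqref{e:MH} gives $v_n(a,\cdot)\le(1-\delta_n)(\bar c-\max c)$. By Eq.~\eqref{e:ypm}, $\bar c\ge\max c$. A minimizing action similarly gives $\bar c\le\min c$. Hence $c$ is constant and $v_n=0$.

(iii) Take the profile $\bx$ with $x_m=x_m^+$ if $v_m\neq0$, and with $x_m$ uniform otherwise. Then $v_m(x_m,\cdot)\ge0$ for all $m$. The numbers $v_m(\bx)$ are non-negative and sum to zero, so $v_n(\bx)=0$. By assumption, every $x_m$ with $m\ne n$ has full support. The non-negative function $v_n(x_n,\cdot)$ thus has mean zero under a distribution of full support, and it vanishes. \qed

\subsection*{Proof of Proposition~\ref{p:sym}}
Call the given player $1$, and let all players use copies of her strategy, with her discount factor. The map $v\mapsto(\bs\mapsto v(\bs_\kappa))$ is a linear bijection of $\R^M$. It preserves $\spn\cS$, and it carries $L_1$ and $U_1$ onto $L_{\kappa(1)}$ and $U_{\kappa(1)}$. In the memory-one case it also carries $\spn\cT_1$ onto $\spn\cT_{\kappa(1)}$. For any subspaces $V_n\subset L_n\cap\spn\cS$, Proposition~\ref{p:cons}(i) gives
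\begin{equation}\label{e:N}
\dim\sum_nV_n\le\rank\cS-1\le N .
\end{equation}

(i) Take $V_n=\spn\cT_n\cap\spn\cS$, which has dimension $d$. By Eqs.~\eqref{e:k} and~\eqref{e:N}, $k\ge N(d-1)$. Proposition~\ref{p:ind} gives the stated number of recurrent classes. If the strategy vectors have no zero element, there is only one trap. Then $k=0$, and so $d=1$.

(ii) Take $V_n=L_n\cap\spn\cS$ and $V_n^0=U_n\cap\spn\cS$. Their dimensions $d$ and $d_0$ do not depend on $n$. By Proposition~\ref{p:disc}(i), the families $(V_n)$ and $(V_n^0)$ have the same dependencies. Applying Eq.~\eqref{e:k} to both families, and then Eq.~\eqref{e:N}, we obtain
\[
N\ge\dim\sum_nV_n=N(d-d_0)+\dim\sum_nV_n^0\ge N(d-d_0)+d_0 .
\]
If $d>d_0$, this forces $d_0=0$ and $d=1$. Therefore $d\ge2$ implies $V_1=V_1^0$. \qed

\begin{thebibliography}{99}
\bibitem{PD} Press WH, Dyson FJ. Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. Proc Natl Acad Sci USA. 2012;109:10409.
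\bibitem{HWTN} Hilbe C, Wu B, Traulsen A, Nowak MA. Cooperation and control in multiplayer social dilemmas. Proc Natl Acad Sci USA. 2014;111:16425.
\bibitem{HDND} He X, Dai H, Ning P, Dutta R. Zero-determinant strategies for multi-player multi-action iterated games. IEEE Signal Process Lett. 2016;23:311.
\bibitem{HTS} Hilbe C, Traulsen A, Sigmund K. Partners or rivals? Strategies for the iterated prisoner's dilemma. Games Econ Behav. 2015;92:41.
\bibitem{MH} McAvoy A, Hauert C. Autocratic strategies for iterated games with arbitrary action spaces. Proc Natl Acad Sci USA. 2016;113:3573.
\bibitem{HRZ} Hao D, Rong Z, Zhou T. Extortion under uncertainty: Zero-determinant strategies in noisy games. Phys Rev E. 2015;91:052803.
\bibitem{MI} Mamiya A, Ichinose G. Strategies that enforce linear payoff relationships under observation errors in Repeated Prisoner's Dilemma game. J Theor Biol. 2019;477:63.
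\bibitem{U21} Ueda M. Memory-two zero-determinant strategies in repeated games. R Soc Open Sci. 2021;8:202186.
\bibitem{U22} Ueda M. Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games. J Phys Soc Jpn. 2022;91:084801.
\bibitem{DM} Dimou N, McAvoy A. Expectation-enforcing strategies for repeated games. arXiv:2511.19828; 2025.
\bibitem{U26a} Ueda M. Performance of zero-determinant strategies in repeated games without discounting. arXiv:2610.02645; 2026.
\bibitem{U26b} Ueda M. Feedback autocratic strategies in stochastic games. arXiv:2610.36683; 2026.
\bibitem{UT} Ueda M, Tanaka T. Linear algebraic structure of zero-determinant strategies in repeated games. PLOS ONE. 2020;15:e0230973. arXiv:1807.00472.
\bibitem{Bl} Blackwell D. An analog of the minimax theorem for vector payoffs. Pacific J Math. 1956;6:1.
\bibitem{Na} Nash JF. Equilibrium points in $n$-person games. Proc Natl Acad Sci USA. 1950;36:48.
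\bibitem{Ak} Akin E. The iterated Prisoner's Dilemma: good strategies and their dynamics. In: Ergodic Theory: Advances in Dynamical Systems. De Gruyter; 2016. p.~77.
\bibitem{Ka} Kakutani S. A generalization of Brouwer's fixed point theorem. Duke Math J. 1941;8:457.
\bibitem{Ro} Rockafellar RT. Convex Analysis. Princeton University Press; 1970.
\end{thebibliography}

\end{document}
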